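# A SHORT PROOF OF DENARDO'S EXPANSION FOR FINITE-STATE MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A stationary policy in a finite-state Markov renewal program generates a stream of income. Let $v(s)$ be the expected present value of this stream at interest rate $s$, a vector indexed by the initial state. Policies can be compared at small interest rates by expanding $v(s)$ in powers of $s$. In discrete time, Blackwell [2] found the first two terms, and Miller and Veinott [11] found the whole series. Jewell [8] treated the leading terms for random transition times.

The general result is Theorem 1 of Denardo [4]. Suppose that the rewards have bounded variation and that no ergodic chain consists solely of instantaneous transitions. If, for some $n\ge -1$, the transition times have finite moments of order $n+2$ and the rewards have finite moments of order $n+1$, then

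$$v(s)=s^{-1}V_{-1}+V_0+\cdots+s^nV_n+o(s^n)\qquad\text{as } s\to0+,$$

and each coefficient is the only solution of a pair of linear equations. The embedded Markov chain may have several ergodic chains, transient states and periodicities. Dekker and Hordijk [3] later built on Denardo's work to treat denumerable state spaces.

This note gives a shorter proof of that theorem, with the same hypotheses and conclusions. The obstacle is that $v(s)$ solves a linear system whose matrix is singular at $s=0$. Denardo constructs candidate coefficients chain by chain, and then controls the remainder with an estimate from renewal theory. Here one row operation produces a system for $sv(s)$ whose matrix is nonsingular at $s=0$. The expansion then follows from Cramer's rule, and the equations follow by comparing coefficients. The only lemma is the nonsingularity, and it also gives uniqueness.

Section 2 describes the model. Section 3 contains the proof and ends with a comparison with earlier work, including earlier uses of such row operations.

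**2. The model.** The theorem concerns one policy at a time, so decisions are left out of the notation. There are $N$ states. The process visits the states $S_0,S_1,\dots$ at times $0=t_0\le t_1\le\cdots$. Its law is given by the $N\times N$ matrix $Q(t)$ with entries

$$Q(t)_{ij}=\Pr\{S_{k+1}=j,\ t_{k+1}-t_k\le t\mid S_k=i\}.$$

These probabilities depend neither on $k$ nor on the earlier history, and the matrix $Q(\infty)$ is stochastic.

As in [4], instantaneous transitions are permitted, but every ergodic chain must contain a state whose transition time is positive with positive probability. From any starting point, such a state can be reached in at most $N-1$ steps. Hence

$$\Pr\{t_N>0\mid S_0=i\}>0\qquad\text{for every } i. \tag{1}$$

The assumption is used only in this form.

Income is described by a vector $R(t)$ of bounded variation on $[0,\infty)$. Its $i$th component is the expected income that a sojourn in state $i$ yields within time $t$ of its start. Both $Q(t)$ and $R(t)$ vanish for $t<0$, and all integrals extend over $[0,\infty)$, including any mass at $0$. Summing over sojourns, the expected income during $[0,t]$ is

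$$V(t)=\sum_{k\ge0}(Q^{*k}*R)(t),$$

where $*$ denotes convolution. For $s>0$, put

$$q(s)=\int e^{-st}\,dQ(t),\qquad r(s)=\int e^{-st}\,dR(t),\qquad v(s)=\int e^{-st}\,dV(t).$$

The $i$th row sum of the nonnegative matrix $q(s)^N$ is $E\{e^{-st_N}\mid S_0=i\}$, which is less than $1$ by (1). So $\sum_k q(s)^k$ converges. Since $R$ has bounded variation, the series for $V$ can be transformed term by term. This gives $v(s)=\sum_k q(s)^k r(s)$, and therefore

$$[I-q(s)]\,v(s)=r(s). \tag{2}$$

**3. Policy evaluation.** Write

$$Q_k=\frac1{k!}\int t^k\,dQ(t),\qquad R_k=\frac1{k!}\int t^k\,dR(t),$$

and let $\mathbf 1$ be the column vector of ones. One fact about finite Markov chains is needed, and it is already needed to state the theorem. The averages $k^{-1}(I+Q_0+\cdots+Q_0^{k-1})$ converge to a stochastic matrix $P^*$, and

$$P^*Q_0=P^*=P^*P^* \tag{3}$$

(Doob [5], page 175).

Say that a function of $s>0$ has an *expansion of order $k$* if it equals a polynomial plus $o(s^k)$ as $s\to0+$. Its coefficients through $s^k$ are then unique. Sums and products of such functions again have expansions of order $k$. So do quotients whose denominator has a nonzero limit, by the identity $(1-g)^{-1}=1+g+\cdots+g^k+g^{k+1}/(1-g)$ with $g(s)\to0$.

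Moments provide expansions in the usual way. If $Q_k$, respectively $R_k$, is defined and finite, then

$$q(s)=\sum_{j=0}^k(-s)^jQ_j+o(s^k),\qquad\text{respectively}\qquad r(s)=\sum_{j=0}^k(-s)^jR_j+o(s^k). \tag{4}$$

Indeed, Taylor's formula with integral remainder gives $e^{-x}=\sum_{j\le k}(-x)^j/j!+x^k\varphi(x)$, where $\varphi$ is bounded, continuous and monotone on $[0,\infty)$ and $\varphi(0)=0$. Put $x=st$, integrate, and use dominated convergence. (If $R_k$ converges only conditionally, use Abel's test for uniform convergence instead.)

LEMMA 1. *Suppose* (1) *holds and $Q_1$ is finite. Then $K=I-Q_0+P^*Q_1$ is nonsingular.*

PROOF. The vector $\sum_{k<N}Q_0^kQ_1\mathbf 1$ has components $E\{t_N\mid S_0=i\}$, which are positive by (1). Premultiplying it by $P^*$ and using (3) shows that every component of $P^*Q_1\mathbf 1$ is positive.

Let $x$ be a real vector with $Kx=0$. Premultiplying by $P^*$ gives $P^*Q_1x=0$, and hence $x=Q_0x$. Let $\mu$ be the largest component of $x$, and let $C=\{i: x_i=\mu\}$. Since $x=Q_0x$, no transition leads out of $C$. Thus, for $i\in C$, the $i$th rows of $Q_0$, $Q_1$, $P^*$ and $P^*Q_1$ all vanish outside $C$, and

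$$0=(P^*Q_1x)_i=\mu\,(P^*Q_1\mathbf 1)_i.$$

So $\mu=0$. The same argument applies to $-x$, whence $x=0$. □

THEOREM 1 (Denardo). *In the model of Section* 2, *let $n\ge-1$, and suppose that $Q_{n+2}$ and $R_{n+1}$ are defined and finite. Then, as $s\to0+$,*

$$v(s)=s^{-1}V_{-1}+V_0+\cdots+s^nV_n+o(s^n). \tag{5}$$

*For $i=-1,0,\dots,n$, the vector $V_i$ is the unique solution of*

$$(I-Q_0)V_i=b_i, \tag{6a}$$

$$P^*Q_1V_i=P^*c_i, \tag{6b}$$

*where $b_{-1}=0$, $c_{-1}=R_0$ and, for $i\ge0$,*

$$b_i=c_{i-1}-Q_1V_{i-1},\qquad c_i=(-1)^{i+1}R_{i+1}+\sum_{j=2}^{i+2}(-1)^jQ_jV_{i+1-j}.$$

PROOF. Put $u(s)=sv(s)$ and $d(s)=[Q_0-q(s)]/s$. By (4), both $r(s)$ and

$$d(s)=Q_1-sQ_2+\cdots+(-s)^{n+1}Q_{n+2}+o(s^{n+1})$$

have expansions of order $n+1$. Equation (2) reads $(I-Q_0)v(s)=r(s)-d(s)u(s)$. Multiplying it by $s$, and separately by $P^*$, gives

$$(I-Q_0)u(s)=s\,[r(s)-d(s)u(s)], \tag{7a}$$

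$$0=P^*[r(s)-d(s)u(s)]. \tag{7b}$$

The sum of these two equations is

$$\bigl[I-Q_0+(sI+P^*)\,d(s)\bigr]\,u(s)=(sI+P^*)\,r(s). \tag{8}$$

The matrix in brackets and the right side have expansions of order $n+1$. The matrix tends to $K$, so its determinant has a nonzero limit by Lemma 1. By Cramer's rule, $u(s)$ has an expansion of order $n+1$. Calling its coefficients $V_{-1},\dots,V_n$, we have (5).

For $-1\le i\le n$, the coefficient of $s^{i+1}$ in $r(s)-d(s)u(s)$ is

$$(-1)^{i+1}R_{i+1}+\sum_{j=1}^{i+2}(-1)^jQ_jV_{i+1-j}=c_i-Q_1V_i.$$

Comparing coefficients of $s^{i+1}$ therefore turns (7a) into (6a) and (7b) into (6b). Finally, the sum of (6a) and (6b) is

$$KV_i=b_i+P^*c_i, \tag{9}$$

which has only one solution by Lemma 1. □

Equation (9) is also a recursion for the coefficients, since its right side involves only $V_{-1},\dots,V_{i-1}$. It uses the same matrix at every step and treats ergodic and transient states alike. For example, the gain is $V_{-1}=K^{-1}P^*R_0$.

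As in [4], the theorem also yields expansions for the process itself. Given $S_0=i$, let $M(t)_{ij}$ be the expected number of visits to $j$ during $[0,t]$, and let $P(t)_{ij}$ be the probability that the last state visited during $[0,t]$ is $j$. Let $m(s)$ and $p(s)$ be their Laplace–Stieltjes transforms.

COROLLARY 1 (Denardo). *In the model of Section* 2, *let $n\ge-1$ and suppose that $Q_{n+2}$ is finite. Then*

$$m(s)=\sum_{k=-1}^n s^kM_k+o(s^n),\qquad p(s)=\sum_{k=0}^n s^kP_k+o(s^n).$$

*The $j$th columns of $M_k$ and $P_k$ are determined by* (6a) *and* (6b) *for the respective rewards*

$$R(t)_i=\delta_{ij}\qquad\text{and}\qquad R(t)_i=\delta_{ij}\Bigl[1-\sum_l Q(t)_{il}\Bigr],\qquad t\ge0.$$

PROOF. The first reward pays one unit at the start of each sojourn in $j$, so $V(t)$ is the $j$th column of $M(t)$. The second takes the unit back when the sojourn ends, so $V(t)$ is the $j$th column of $P(t)$. Both have $R_{n+1}$ finite, and Theorem 1 applies. The second has $R_0=0$, so $V_{-1}=0$ by (9). □

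*Relation to earlier work.* The simplest earlier proof of the full theorem that I know is Denardo's own. It also starts from (2), (3) and (4), and it then needs four further ingredients.

(a) It uses the renewal bound $M(t)=O(t)$, which gives $m(s)=O(1/s)$.

(b) It solves (6a) and (6b) by means of the fundamental matrix, the stationary distributions of the separate ergodic chains, and the absorption probabilities ([4], Lemma 1).

(c) It establishes the sharper bound $m(s)b=o(1/s)$ for vectors with $P^*b=0$ ([4], Lemma 2).

(d) It substitutes the candidate expansion into (2) and estimates the remainder using (a) and (c).

The proof above needs none of (a), (c) or (d). Of (b) it retains only uniqueness, which is the content of Lemma 1 and is proved here by the usual maximum principle. Solvability of (6a) and (6b) needs no separate argument, because the expansion is known to exist before the equations are written down. The two bounds on $m(s)$ become consequences, since Corollary 1 and (9) give $sm(s)\to K^{-1}P^*$ whenever $Q_1$ is finite.

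The tools have precedents. In discrete time $Q_1=Q_0$, so $K^{-1}$ is the fundamental matrix of Kemeny and Snell [10], on which the expansions in [2] and [11] rest. For irreducible $Q_0$, the matrix $K$ is a rank-one modification of $I-Q_0$ of the kind studied by Hunter [6].

Rescaling the degenerate part of a system, as in the passage from (2) to (8), is a known device for inverting analytic matrix functions near a singular point. Closely related reductions appear in Johansen [9], in Avrachenkov, Haviv and Howlett [1], and in Seo [13]. The nonsingularity of $K$ corresponds to the criterion for a simple pole discussed by Schumacher [12]. Those results assume analyticity, which finitely many moments do not provide. To use them here one would need the general inversion theorem, a verification of its criterion that amounts to Lemma 1, and an estimate of the error made by truncating $q(s)$. Jensen and Nenciu [7] give a reduction that does not need analyticity but uses two nested inversions. The contribution of this note is to observe that the single system (8), formed directly from the renewal equation, yields all of Denardo's theorem under his moment conditions.
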